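# Localization transition in the Lévy Rosenzweig–Porter model at weak coupling, including the tricritical point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complex Hermitian Lévy Rosenzweig–Porter ensemble. Its off-diagonal amplitudes have tail density $(\lambda/N)h^{-1-\mu}$, and its diagonal entries have a bounded, compactly supported density $p$. We assume that $\mu$ tends to a value in $[1,2)$ and that $\lambda\to0$, with $\lambda\ln N\to0$ unless $p$ is uniform. We prove that, at energies where $p$ is continuous and positive, localization is governed by one number,
$$X=\int_0^\infty \frac{dg}{g^2+(\mu-1)g+\lambda p(E)} .$$
Away from the curve on which $X$ becomes infinite, eigenstates have information dimension $\lim(1-X/\ln N)$ when this limit is positive. When it is negative, they occupy single sites and the levels are Poisson. For fixed $1<\mu<2$ and $\lambda\propto N^{1-\gamma}$, $\gamma>1$, this proves the predicted dimension $(\mu-\gamma)/(\mu-1)$ and the transition at $\gamma=\mu$. Near the tricritical point $\mu=\gamma=1$, where the existing formulas are singular, it gives new laws. For $\mu=1$ there is a mobility edge at $\lambda p(E)\ln^2N=\pi^2/4$. On its extended side the level width is $\exp[-(1+o(1))\pi/(2\sqrt{\lambda p(E)})]$, and every dimension between 0 and 1 occurs.

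## 1 Introduction

The Rosenzweig–Porter (RP) ensemble is the basic example of a system with extended but non-ergodic eigenstates [3]. For Gaussian couplings this phase is established rigorously [4]; see [5] for recent generalizations. Interacting systems, however, show power-law distributed couplings [6]. This motivates the Lévy-RP ensemble [2,7], in which $\mathbb P(|H_{jk}|>h)\propto N^{-\gamma}h^{-\mu}$.

Its predicted phase diagram is as follows [2,7]. For $1<\gamma<\mu<2$, levels hybridize within minibands of width $\Gamma_0\propto N^{(1-\gamma)/(\mu-1)}$, and the eigenstates have dimension $(\mu-\gamma)/(\mu-1)$. For $\gamma>\mu$ they are localized. Lunkin and Tikhonov [8] computed $\Gamma_0$ from cavity equations. Safonova, Lunkin and Feigel'man [1] recovered it by supersymmetry and expressed the level correlations through it. These derivations are not rigorous. They also stop short of the point $\mu=\gamma=1$, where the ergodic, non-ergodic and localized phases meet. As noted in [1], the prefactor of $\Gamma_0$ diverges when $\mu\to1$.

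The closest rigorous results concern Lévy matrices without diagonal disorder [9–11]. In particular, Aggarwal, Bordenave and Lopatto [11] proved a sharp mobility edge for $\mu$ near 0 or slightly below 1. They work on the limiting infinite tree and send $N\to\infty$ before removing the level broadening. A non-ergodic phase is invisible in that limit, because it depends on comparing the level width with the level spacing.

Here we prove matching upper and lower bounds on the level width for the finite matrix. They hold under the weak-coupling assumptions of Sec. 2.1 and remain valid as $\mu$ passes through 1. With $\kappa=\lambda p(E)$, they give the following picture.

| Regime | $\ln(1/\text{width})$, leading order | Transition |
|---|---|---|
| fixed $1<\mu<2$ | $\ln(1/\kappa)/(\mu-1)$ | $\gamma=\mu$ |
| $\mu=1$ | $\pi/(2\sqrt\kappa)$ | $\kappa=\pi^2/(4\ln^2N)$ |
| $\mu\uparrow1$, $(1-\mu)\ln N\to\infty$ | $\big(\pi-\arccos\sqrt{\kappa_c/\kappa}\,\big)/\sqrt{\kappa-\kappa_c}$ | $\kappa_c=(1-\mu)^2/4$ |

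The first line confirms [2,7]. To our knowledge the other two have not been predicted before. We also determine the information dimension of the eigenstates and prove Poisson statistics on the localized side. We do not prove Wigner–Dyson statistics on the extended side.

Several ideas are borrowed. The linearized cavity equation is due to Abou-Chacra, Anderson and Thouless [12], and its simplification at large connectivity was made rigorous by Bapst [13]. Our upper bound refines the fractional moment method [14]. Our lower bound follows the principle of resonant delocalization [15,11], that too small a width produces too many resonances. We implement it on the complete graph by planting a chain of sites and showing that the chain can be recovered from the matrix. This needs no local law. Flow equations of Kosterlitz–Thouless type for resonances in this model were proposed heuristically in [16].

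Section 2 defines the ensemble and the observables. Section 3 explains where $X$ comes from. Section 4 states the theorems and their asymptotics, and Sec. 5 discusses them. Appendices A–D contain the proofs.

## 2 Definitions

### 2.1 The matrix ensemble

Let $H=H_D+H_L$ be an $N\times N$ Hermitian matrix. The entries $v_j$ of the diagonal matrix $H_D$ are independent, with a fixed bounded density $p$ supported in $[-\frac12,\frac12]$. Thus the bandwidth is the unit of energy. We fix a compact interval $J$ such that $p$ is continuous and positive in a neighbourhood of $J$, and consider energies $E=E_N\in J$.

The matrix $H_L$ has zero diagonal, and $[H_L]_{jk}=h_{jk}e^{i\theta_{jk}}$ for $j<k$. All $v_j,h_{jk},\theta_{jk}$ are independent, and the phases are uniform. The amplitudes have density
$$\frac{\lambda}{N}\,h^{-1-\mu}\,\ell(h/b),\qquad b=(\lambda/N)^{1/\mu}, \tag{1}$$
where $0\le\ell\le C$ and $\ell(t)\to1$ as $t\to\infty$, both uniformly in $N$. The one-sided stable law of [1] has this form, with $\lambda=\mu\sigma^\mu N^{1-\gamma}/\Gamma(1-\mu/2)$. So does the Pareto amplitude law of [2].

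The parameters may depend on $N$. Throughout we assume:

- **(H1)** $\lambda\to0$ and $\mu\to\mu_\infty\in[1,2)$. Values $\mu<1$ are allowed when $\mu_\infty=1$.
- **(H2)** Either $\lambda\ln N\to0$, or $p$ is uniform on $[-\frac12,\frac12]$.

We write
$$\nu=\mu-1,\qquad \alpha=\mu/2,\qquad \kappa=\lambda p(E).$$

### 2.2 Self-energy and eigenvector weights

Let $G(z)=(H-z)^{-1}$ with $z=E+i\eta$. Let $G^{(1)}$ be the resolvent with site 1 removed, and let $a=(H_{j1})_{j\ne1}$. The self-energy $\Sigma$ is given by
$$G_{11}=\frac1{v_1-z-\Sigma(z)},\qquad \Sigma(z)=a^*G^{(1)}(z)a=\sum_k\frac{c_k}{e_k-z}. \tag{2}$$
Here $c_k\ge0$, and $e_k$ are the eigenvalues of the minor. The function $\Sigma$ does not depend on $v_1$. Its imaginary part is the level width.

Let $E_i,\psi_i$ be the eigenvalues and normalized eigenvectors of $H$. For an interval $I$, define a random variable $W_I$ by
$$\mathbb E F(W_I)=\frac{\mathbb E\sum_{E_i\in I}\sum_j|\psi_i(j)|^2F(|\psi_i(j)|^2)}{\mathbb E\,\#\{i:E_i\in I\}}. \tag{3}$$
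It is the weight of the site at which a particle in a typical state of $I$ is found.

We say that the states have dimension $D$ if $-\ln W_I/\ln N\to D$ in probability. Then, for all but a vanishing fraction of the states, all but $o(1)$ of the norm lies on $N^{D+o(1)}$ sites of weight $N^{-D+o(1)}$. Their Shannon entropy is $(D+o(1))\ln N$, so $D$ is the information dimension $D_1$.

## 3 Linearized cavity equation and its flow

We begin with an informal calculation. Only Lemma 1 below is used in the proofs.

Consider a site of width $y=e^{-x}$, detuned from $E$ by $t\gtrsim y$. Through a bond $h$ it gives a neighbour the width $y'=h^2y/t^2$ and the energy shift $h^2/t$. The neighbour stays in the band only if this shift is $O(1)$, that is, if $t\lesssim y/y'$. The mean number of such neighbours per unit of $x'=\ln(1/y')$ is
$$\kappa\Big(\frac y{y'}\Big)^{\alpha}\int_y^{\min(1,y/y')}\frac{dt}{t^{\mu}}=\kappa\,y^{1-\alpha}y'^{-\alpha}s(x\wedge x'),\qquad s(x)=\int_0^xe^{-\nu r}dr. \tag{4}$$
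For fixed $\mu>1$ the upper limit of this integral is irrelevant. Near $\mu=1$ all detunings contribute, and the restriction coming from the real part of the self-energy matters at leading order.

On functions $y^{1-\alpha}u(x)$, the kernel (4) acts as the Green operator of
$$u''+\nu u'+\kappa u=0,\qquad u(0)=0,\quad u'(0)=1. \tag{5}$$
It becomes unstable on the range $0\le x\le L$ when $L$ passes the first zero of $u'$. The ratio $g=\kappa u/u'$ obeys the flow equation
$$\frac{dg}{dx}=g^2+\nu g+\kappa,\qquad g(0)=0, \tag{6}$$
which blows up at
$$X(\kappa)=\int_0^\infty\frac{dg}{g^2+\nu g+\kappa}. \tag{7}$$
We set $X=\infty$ when $\nu\le-2\sqrt\kappa$. Under (H1), $X\to\infty$.

**Lemma 1.** *Let $\nu\le1$, let $u$ solve (5), and let $X=X(\kappa)$. Then $u'>0$ on $[0,X)$, and $u'(X)=0$ if $X<\infty$. On $(0,X)$ the ratio $u'/u$ decreases, and*
$$\frac{u'}u\le\frac{s'}s=\Big(\int_0^xe^{\nu r}dr\Big)^{-1},\qquad \kappa e^{\nu x}\le\kappa+\frac1{X-x}. \tag{8}$$
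*For $0\le x\le L\le X$ with $L$ finite,*
$$\kappa\int_0^Ls(x\wedge x')e^{\nu x'}u(x')\,dx'=u(x)-s(x)e^{\nu L}u'(L). \tag{9}$$

*Proof.* The solution of (6) increases and exists exactly on $[0,X)$. This gives the first statements. Dropping $g^2$ in (6) gives $g\ge\kappa\int_0^xe^{\nu r}dr$, which is the first inequality.

The second inequality is trivial for $\nu\le0$. For $\nu>0$ we have $\kappa e^{\nu x}\le\kappa+\nu g$, and $g'\ge g^2$ gives $g\le1/(X-x)$.

Finally, (5) gives $e^{\nu r}u'(r)=e^{\nu L}u'(L)+\kappa\int_r^Le^{\nu x'}u(x')dx'$. Multiply by $e^{-\nu r}$ and integrate over $0\le r\le x$. ∎

## 4 Level width and eigenstates: results and asymptotics

For $0<\varepsilon<1$ put $X_\pm=X((1\pm\varepsilon)\kappa)$, so that $X_+\le X\le X_-$.

**Theorem 1 (level width).** *Assume (H1) and (H2). Fix $\varepsilon\in(0,1)$, and let $R_N\to\infty$ arbitrarily slowly.*

*(a) If $N^{-1}\le\eta\le\eta_1\le1$ and $\eta_1\ge e^{-X_++R_N}$, then $\operatorname{Im}\Sigma(E+i\eta)/\eta_1\to0$ in probability.*

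*(b) If $N^{-1+\varepsilon}\le\eta\le1$, then $\eta+\operatorname{Im}\Sigma(E+i\eta)\ge e^{-X_--R_N}$ with probability tending to one.*

The next assumption keeps the parameters away from the curve on which $X$ becomes infinite.

- **(H3)** $\nu/\sqrt\kappa$ stays bounded away from $-2$.

If (H3) holds and $X<\infty$, the denominator in (7) is at least a constant times $\kappa$. So for small $\varepsilon$ either $X_\pm=(1+O(\varepsilon))X$, or all three are infinite. For finite $X$, Theorem 1 therefore gives, in probability,
$$\operatorname{Im}\Sigma(E+i\eta)=e^{-(1+o(1))X}\qquad\text{for } N^{-1+\varepsilon}\le\eta\le e^{-(1+\varepsilon)X}. \tag{10}$$

**Theorem 2 (eigenstates and levels).** *Assume (H1)–(H3) and $X/\ln N\to\vartheta\in[0,\infty]$. Let $I=I_N\subset J$ be intervals containing $E$, whose positive lengths tend to zero at any rate.*

*(a) The mean number of eigenvalues in $I$ is $(1+o(1))Np(E)|I|$, and the states in $I$ have dimension*
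$$D=\max(0,1-\vartheta). \tag{11}$$

*(b) If $\vartheta>1$, then $W_I\to1$ in probability, so typical states occupy a single site. The points $Np(E)(E_i-E)$ converge in distribution to a Poisson process of intensity one.*

### 4.1 Domain $1<\mu<2$

For fixed $\mu\in(1,2)$, Eq. (7) gives $X=\nu^{-1}\ln(\nu^2/\kappa)+o(1)$. If $\lambda\propto N^{1-\gamma}$ with $\gamma>1$, then (H1)–(H3) hold and $\vartheta=(\gamma-1)/(\mu-1)$. Hence
$$D=\frac{\mu-\gamma}{\mu-1}\qquad(1<\gamma\le\mu). \tag{12}$$
For $\gamma>\mu$ the states are localized and the levels are Poisson.

Here $X_\pm=X+O(1)$, so Theorem 1 says more than (10). For $N^{-1+\varepsilon}\le\eta\ll\kappa^{1/\nu}$, the ratio $\operatorname{Im}\Sigma/\kappa^{1/\nu}$ and its inverse are bounded in probability.

In our notation the formula of [1] reads $(\Gamma_0/2)^\nu=c_\mu\kappa$, with $c_\mu\sim\nu^{-2}$ as $\nu\to0$. This matches $e^{-\nu X}\approx\kappa/\nu^2$. Its divergence at $\mu=1$ comes from using it outside the range $\kappa\ll\nu^2$.

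### 4.2 The tricritical window

For $|\nu|<2\sqrt\kappa$,
$$X=\frac{\arccos\big(\nu/(2\sqrt\kappa)\big)}{\sqrt{\kappa-\nu^2/4}}. \tag{13}$$
At $\mu=1$ this equals $\pi/(2\sqrt\kappa)$, so the width (10) has an essential singularity in the coupling. Taking $\lambda=k/\ln^2N$ gives
$$D(E)=1-\frac{\pi}{2\sqrt{k\,p(E)}}\qquad\text{where } k\,p(E)>\frac{\pi^2}4. \tag{14}$$
Where $kp(E)<\pi^2/4$, the states are localized and the levels are Poisson. For non-uniform $p$ and suitable $k$, one matrix thus contains a mobility edge and a non-ergodic region whose dimension varies with energy.

More generally, let $\mu=1+m/\ln N$ and $\lambda=k/\ln^2N$, with $m\ne-2\sqrt{kp(E)}$. Then $\vartheta$ is given by (7) with $(\nu,\kappa)$ replaced by $(m,kp(E))$. The phase boundary $\vartheta=1$ is
$$m=2q\cot q,\qquad kp(E)=q^2/\sin^2q,\qquad 0<q<\pi. \tag{15}$$
It continues through $m=2$ by taking $q$ imaginary.

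### 4.3 Approach from $\mu<1$

Let $\mu\uparrow1$ with $(1-\mu)\ln N\to\infty$, and keep (H2). Put $\kappa_c=(1-\mu)^2/4$ and suppose $\kappa/\kappa_c\to r<\infty$. For $r<1$ the states are localized and the levels are Poisson. For $r>1$ they have $D=1$, and (10) holds with
$$X=\frac{\pi-\arccos\sqrt{\kappa_c/\kappa}}{\sqrt{\kappa-\kappa_c}}. \tag{16}$$
If $r\downarrow1$ is taken after this limit, then $X\sim\pi/\sqrt{\kappa-\kappa_c}$. This is the form of singularity predicted for Anderson transitions on sparse graphs [17]. For uniform $p$, the coupling may tend to zero arbitrarily slowly, so these statements describe the line $\gamma=1$ near the tricritical point.

## 5 Discussion and Conclusions

The flow (6) joins two regimes that look unrelated in the $(\mu,\gamma)$ plane. For $\mu>1$ its linear term produces the power law for the miniband width. For $\mu<1$ it has two fixed points at small coupling, and the Anderson transition occurs when they merge. The tricritical point opens into a window with $|\mu-1|\sim1/\ln N$ and $\lambda\sim1/\ln^2N$.

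A common rule of thumb predicts localization when $N\langle|H_{jk}|\rangle$, truncated at the bandwidth, stays bounded (see Sec. IV of [2]). In the regime (14) this quantity is of order $1/\ln N$, yet the states occupy a power of $N$ sites. At $\mu=1$ the rule therefore misplaces the critical coupling by a factor of order $\ln N$.

Several questions remain open here. We have not determined the dimensions $D_q$ with $q\ne1$, or the level statistics for $\vartheta\le1$. The proofs use uniform complex phases, so they do not cover the real symmetric ensemble. They also give no exact formula at fixed nonzero $\lambda$.

## Appendix A. Elementary estimates

In all appendices $N$ is large, so $\alpha\ge1/3$ and $-o(1)\le\nu\le1$. Constants may depend on $p,J,\mu_\infty,\varepsilon$ and the bounds on $\ell$. We use matrices of any size up to $2N$ with the same entry laws, and $N^{-1}\le\eta\le1$.

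Integrating (2) over $v_j$, and using the Ward identity, gives
$$\mathbb E_{v_j}\operatorname{Im}G_{jj}\le C,\quad \mathbb E_{v_j}|G_{jj}|^\alpha\le C,\quad \sum_k|G_{jk}|^2=\sum_k|G_{kj}|^2=\frac{\operatorname{Im}G_{jj}}\eta. \tag{A1}$$
These hold for every $\eta>0$. The first gives Wegner's bound [18]: an interval $I$ contains on average at most $CN|I|$ eigenvalues. From (1),
$$\mathbb E\min(1,th^2)\le \frac{C\lambda}Nt^\alpha,\qquad \mathbb E[h^2;h\le t]\le\frac{C\lambda}Nt^{2-\mu}. \tag{A2}$$

A *fresh row* is a vector $a$ of independent off-diagonal entries, independent of $G$. For such a row put
$$\Sigma=a^*Ga,\qquad \xi_j=|a_j|^2\operatorname{Im}G_{jj},\qquad T_j=|a_j|^2|G_{jj}|.$$
The phase average of $\operatorname{Im}\Sigma\ge0$ is $\sum_j\xi_j$. Concavity and (A2) give
$$\mathbb E_a\min(1,\operatorname{Im}\Sigma/t)\le CZt^{-\alpha},\qquad Z=\frac\lambda N\sum_j(\operatorname{Im}G_{jj})^\alpha. \tag{A3}$$

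Next put
$$\Theta=\sum_jT_j+\sum_{j\ne k}|a_ja_kG_{jk}|^2,\qquad U=\frac1N\sum_j\big[(1+|G_{jj}|)^\alpha+\operatorname{Im}G_{jj}\big].$$
The off-diagonal terms of $\Sigma$ are orthogonal under the phase average. Hence, for fixed $d>0$,
$$\mathbb P_{\rm phases}(|\Sigma|>d)\le C_d\min(1,\Theta). \tag{A4}$$
Some amplitude exceeds 1 with probability at most $C\lambda$. On the complement we apply (A2) and the Ward identity, with $N\eta\ge1$. Doing this with and without fixing $a_j$ gives
$$\mathbb E_a\min(1,\Theta)\le C\lambda(1+U),\qquad \mathbb E_a[\min(1,\Theta)\mid a_j]\le C\lambda(1+U)+CT_j. \tag{A5}$$
Since $\mathbb EU\le C$, it follows that
$$\mathbb P(|\Sigma|>d)\le C_d\lambda. \tag{A6}$$

We also need
$$\mathbb P(U>C\ln N)\le1/N. \tag{A7}$$
Removing site $j$ changes $G_{kk}$ by $G_{kj}G_{jk}/G_{jj}$. By (A1), the moduli of these changes sum to at most $1/\eta$. So the value $U^{(j)}$ for the minor satisfies $|U-U^{(j)}|\le C$. Expand one factor of $U^k$ as a sum over $j$, bound the other factors by $U^{(j)}+C$, and integrate over $v_j$. This gives $\mathbb EU^k\le C\,\mathbb E(U+2C)^{k-1}$, whence $\|U\|_{L^k}\le C'k$. Markov's inequality with $k=\lceil\ln N\rceil$ proves (A7).

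Finally, let $f,f'$ be vectors in a Hilbert space and let $\theta$ be uniform. Projecting on $f$ shows that
$$\mathbb P\big(\|e^{i\theta}f+f'\|<t\|f\|\big)\le Ct. \tag{A8}$$

## Appendix B. Proof of Theorem 1(a)

### B.1 The test function

Fix $\delta>0$ with $\rho:=(1+2\delta)^2/(1+\varepsilon)<1$. Fix $d\in(0,1)$ such that $p\le(1+\delta)p(E)$ on $[E-2d,E+2d]$ for all $E\in J$. We will choose large constants $K,x_0,R$, in this order, and then let $N\to\infty$.

Put $L=\ln(1/\eta_1)$. By hypothesis $L+x_0+R<X_+$ for large $N$. Let $u$ solve (5) with coupling $\kappa_+=(1+\varepsilon)\kappa$, and define
$$w(e^{-x})=e^{-(1-\alpha)x}u(x+x_0),\qquad 0\le x\le L.$$
Extend $w$ by $w(y)=w(\eta_1)y/\eta_1$ for $y\le\eta_1$, and by $w(y)=w(1)$ for $y\ge1$.

By (8), for large $x_0$ and $N$ we have $u'/u\le s'/s\le2/x_0\le1-\alpha$ at arguments beyond $x_0$. On $(\eta_1,1)$ the exponent $q=yw'/w=1-\alpha-u'/u$ therefore lies in $[0,2/3]$. Also $y^2w''/w=q^2-q+(u'/u)'\le0$, and the slope of $w$ does not increase at the two junctions. So $w$ is nondecreasing, concave and subadditive, and
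$$w(ty)\le t^{2/3}w(y)\qquad(t\ge1,\ y\ge\eta_1). \tag{B1}$$

Put $Y=\eta_1+\operatorname{Im}\Sigma$ and $\beta=1/12$. Define
$$\chi(\Sigma)=\big(1+C_p\mathbf 1_{|\Sigma|>d}\big)\min(1,3/|\Sigma|)^{1/3},\qquad \omega(T)=\min(1,T^{-\beta})+K\min(T,1/T)^\beta,$$
where $C_p=\sup p/\inf_Jp-1$. This constant vanishes for uniform $p$. We will bound $\mathbb E[w(Y)\chi(\Sigma)]$ by induction on the matrix size.

### B.2 Averaging over a row

**Lemma 2.** *There is $K$, independent of $x_0$ and $R$, such that whenever $U\le C\ln N$,*
$$\mathbb E_a[w(Y)\chi(\Sigma)]\le Cw(\eta_1)+(1+o(1))\sum_j\mathbb E_a[w(\xi_j)\omega(T_j)].$$

*Proof.* Put $S=w(\eta_1)+\sum_jw(\xi_j)$ and $T=\max_jT_j$. By (B1), $w(Y)^{3/2}\le w(\mathbb EY)^{3/2}(1+Y/\mathbb EY)$. So under any conditional law, Hölder's inequality gives
$$\mathbb E[w(Y)V]\le2w(\mathbb EY)(\mathbb EV^3)^{1/3}\qquad(V\ge0). \tag{B2}$$

Let $T_0\ge1$, and consider first $T>T_0$. Condition on three things:

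- the number $T'=2^kT_0$ for which $T'<T\le2T'$;
- the first index $j$ with $T_j>T'$;
- all amplitudes other than $h=|a_j|$.

Then $h$ has its original law restricted to $(r,\sqrt2r]$, where $r^2=T'/|G_{jj}|\ge1/N$. Since $b^2\le\lambda/N$, we have $r/b\to\infty$. So the conditional density of $h$ is at most $C/r$.

For fixed phases, $\Sigma=G_{jj}(h-h')(h-h'')$ with complex roots $h',h''$. The inequality $|\Sigma|\le T'^{1/2}$ forces $h$ to lie within $rT'^{-1/4}$ of a root. This has probability at most $CT'^{-1/4}$, so $\mathbb E\chi^3\le CT'^{-1/4}$. Moreover $\mathbb EY\le2(\eta_1+\sum_i\xi_i)$ for every value of $h$ in the interval.

By (B2), the conditional mean of $w\chi$ is at most $CT^{-\beta}S$, with $C$ independent of $T_0$. Choose $T_0$ with $T_0^\beta\ge C$.

On $T\le T_0$, condition on all amplitudes. Jensen's inequality, (B2) and (A4) bound the phase average of $w\chi$ by $S+CC_pS\min(1,\Theta)^{1/3}$. Since $T\ge T_j$, the two cases together give
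$$\mathbb E_a[w\chi]\le Cw(\eta_1)+\sum_j\mathbb E_a\Big[w(\xi_j)\Big(\min(1,T_0/T_j)^\beta+CC_p\mathbf 1_{T_j\le T_0}\min(1,\Theta)^{1/3}\Big)\Big].$$
If $C_p\ne0$, then $\lambda(1+U)\to0$ by (H2). By (A5), the mean of $\min(1,\Theta)^{1/3}$ given $a_j$ is then at most $CT_j^{1/3}+o(1)$. The lemma follows for large $K$. ∎

### B.3 Averaging over the diagonal entry

For a site with self-energy $\Sigma$, put $y=\eta+\operatorname{Im}\Sigma$ and $t=|v-z-\Sigma|$. Its Green function has modulus $1/t$ and imaginary part $y/t^2$. Define
$$\Phi(y,t)=\lambda\int_0^\infty w\Big(\frac{h^2y}{t^2}\Big)\omega\Big(\frac{h^2}t\Big)\frac{dh}{h^{1+\mu}}=\frac\lambda2\,\frac{y^\alpha}{t^\mu}\int_0^\infty w(\xi)\,\omega\Big(\frac{\xi t}y\Big)\frac{d\xi}{\xi^{1+\alpha}}.$$

**Lemma 3.** *For large $x_0$ and $R$, and every $\Sigma$ with $\operatorname{Im}\Sigma\ge0$,*
$$\mathbb E_v\Phi(y,t)\le\rho\,w(Y)\chi(\Sigma),\qquad \eta_1^{-\alpha}w(\eta_1)\,\mathbb E_v[\lambda y^\alpha t^{-\mu}]\le\frac CRw(Y)\chi(\Sigma),$$
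*with $C$ independent of $R$.*

*Proof.* We have $\omega(rT)\le\max(r,1/r)^\beta\omega(T)$. It follows that $t^{1/3}\Phi(y,t)$ decreases in $t$, and that $\Phi(y,d)\le d^{-3}\Phi(y,1)$. Also $\Phi(y,t)\le\Phi(t,t)=t^{-\alpha}\Phi(1,1)$ for $y\le t$. With $\bar y=\min(y,1)$, we claim that
$$\mathbb E_v\Phi(y,t)\le\chi(\Sigma)\Big[2(1+\delta)p(E)\int_0^1\Phi(\bar y,\max(r,\bar y))\,dr+C\Phi(\bar y,1)\Big]. \tag{B3}$$

If $y>1$ or $|\Sigma|>3$, then $t\ge\max(1,|\Sigma|/3)$, and the last term suffices. Otherwise, the values of $v$ farther than $d$ from $E+\operatorname{Re}\Sigma$ contribute at most $\Phi(y,d)$. For the remaining values $p(v)\le(1+\delta)p(E)\chi(\Sigma)$, which gives the integral. This proves (B3).

Write $\bar y=e^{-x}$ and $\xi=e^{-x'}$. The bracket in (B3) is at most
$$(1+\delta)\kappa\,\bar y^{1-\alpha}\int_{\mathbb R}w(e^{-x'})e^{\alpha x'}\mathcal J(x,x')\,dx',$$
where
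$$\mathcal J(x,x')=\omega(e^{-x'})+\int_0^xe^{-\nu r}\omega(e^{r-x'})\,dr+Ce^{-\nu x}\omega(e^{x-x'}).$$
Let $m$ be the point of $[0,x]$ nearest to $x'$. For $0\le r\le x$,
$$\omega(e^{r-x'})\le\mathbf 1_{r\le x'}+(1+K)e^{-\beta|r-m|}.$$
Since $\nu\ge-\beta/2$, this gives $\mathcal J\le s(m)+C(1+e^{-\nu m})$. Now use
$$e^{-\nu m}=1-\nu s(m),\qquad e^{\nu x_0}s(m+x_0)=s(m)+\int_0^{x_0}e^{\nu r}dr.$$
For large $x_0$ we obtain $\mathcal J\le(1+o(1))e^{\nu x_0}s(m+x_0)$.

The product $e^{-(1-\alpha)x}s(m+x_0)$ is nonincreasing in $x$, because $s'/s\le1-\alpha$ beyond $x_0$. We may therefore replace $\bar y$ by $\hat y=\max(\bar y,\eta_1)\le Y$. From now on $\hat y=e^{-x}$ with $0\le x\le L$. Put
$$F(x')=s\big((x\wedge x')+x_0\big)\,e^{\nu(x'+x_0)}u(x'+x_0),\qquad 0\le x'\le L+R.$$
By the definition of $w$, the bracket in (B3) is at most
$$(1+2\delta)\kappa\,\hat y^{1-\alpha}\Big[\int_0^LF+\frac{F(0)}\alpha+\frac{F(L)}{1-\alpha}\Big].$$
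The function $e^{-\nu x'}F(x')$ is nondecreasing, and $\nu\ge-o(1)$. Together with (9), this gives
$$F(0),\,F(L)\le\frac2R\int_0^{L+R}F,\qquad \kappa_+\int_0^{L+R}F\le u(x+x_0). \tag{B4}$$
So the bracket is at most $(1+2\delta)(1+C/R)(\kappa/\kappa_+)w(\hat y)$. For large $R$ this is at most $\rho w(Y)$, which proves the first claim.

The function $\lambda y^\alpha t^{-\mu}$ has all the properties of $\Phi$ used to derive (B3). The same steps bound its $v$-average by $C\chi\kappa\,\hat y^{1-\alpha}e^{\nu x_0}s(x+x_0)$. Since $F(L)=\eta_1^{-\alpha}w(\eta_1)e^{\nu x_0}s(x+x_0)$, the second claim follows from (B4). ∎

### B.4 Induction on the size

Let $A_n=\mathbb E[w(Y)\chi(\Sigma)]$ for a site of the matrix of size $n\le N$. Then $A_1=w(\eta_1)$. For $n\ge2$, apply Lemma 2 to the minor of size $n-1$. The exceptional event in (A7) contributes at most $Cw(1)/N\le Cw(\eta_1)$, by concavity.

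By (8), $\lambda\eta_1^{-\nu}\to0$. Since $w(\xi)\le w(\eta_1)\xi/\eta_1$, Eqs. (A1) and (A2) show that amplitudes $|a_j|\le\eta_1$ contribute at most $Cw(\eta_1)\lambda\eta_1^{-\nu}$ in total. For larger amplitudes $\ell=1+o(1)$, because
$$(b/\eta_1)^\mu=\lambda\eta_1^{-\nu}/(N\eta_1)\to0.$$
They contribute at most $(1+o(1))\mathbb E\Phi$, evaluated at a site of the minor. Lemma 3 now gives
$$A_n\le Cw(\eta_1)+(1+o(1))\rho A_{n-1}.$$
Hence $A_n\le Cw(\eta_1)$, with $C$ independent of $n$ and $R$.

By (A3) and the second claim of Lemma 3,
$$\mathbb E\min(1,\operatorname{Im}\Sigma/\eta_1)\le C\eta_1^{-\alpha}\mathbb EZ\le\frac CR\,\frac{A_{N-1}}{w(\eta_1)}\le\frac CR.$$
Since $R$ is arbitrary, Theorem 1(a) follows. ∎

## Appendix C. Proof of Theorem 1(b)

### C.1 Reduction

Decreasing $R_N$ strengthens the claim, so assume $R_N=o(\ln N)$. Put $y_*=e^{-X_--R_N/3}$. There is nothing to prove if $\eta>y_*/2$. So assume $N^{-1+\varepsilon}\le\eta\le y_*/2$; in particular $X_-<\infty$.

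Equation (8) at $x=X_--1$ gives $\lambda y_*^{-\nu}\le N^{o(1)}$. Hence
$$(b/y_*)^2\le(b/y_*)^\mu\le\frac{N^{o(1)}}{Ny_*}\le N^{-\varepsilon+o(1)}. \tag{C1}$$
Let $H'$ be the minor of size $N-1$, let $G'$ be its resolvent, and define $Z$ from $G'$ by (A3). We will prove
$$\mathbb P\big(Z\le e^{-R_N/10}y_*^\alpha\big)\to0. \tag{C2}$$

This suffices. Put $t=y_*e^{-R_N/2}$. By (C1), $t/\operatorname{Im}G'_{jj}\ge t\eta\gg b^2$, so (1) gives
$$\mathbb P_a(\max_j\xi_j\le t)\le\exp(-cZt^{-\alpha}).$$
Outside the event in (C2), $Zt^{-\alpha}\to\infty$. Apply (A8) to the largest term in
$$\operatorname{Im}\Sigma=\Big\|\sum_ja_j(\operatorname{Im}G')^{1/2}\mathbf e_j\Big\|^2,$$
where $\mathbf e_j$ are the coordinate vectors. It gives $\operatorname{Im}\Sigma\ge e^{-R_N/6}t=e^{-X_--R_N}$ with probability tending to one.

### C.2 Two rows are weakly coupled

Fix $d\in(0,1)$ such that $p\ge(1-\varepsilon/4)p(E)$ on $[E-3d,E+3d]$ for all $E\in J$. Call a fresh row $a$ for $H'$ *good* if
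$$\max_j|a_j|\le1,\qquad|\Sigma|\le d,\qquad\eta+\operatorname{Im}\Sigma\le y_*.$$
For several fresh rows put $M_{kl}=a_k^*G'a_l$ and $\Sigma_k=M_{kk}$. Let $\tau=N^{-\varepsilon/8}$.

Add two sites, labelled 1 and 2, to $H'$. Call them a *bad pair* if both rows are good and
$$\max(|M_{12}|,|M_{21}|,|H_{12}|)>\tau y_*.$$

**Lemma 4.** *The probability of a bad pair is at most $N^{-3\varepsilon/4+o(1)}$.*

*Proof.* By (C1), the event $|H_{12}|>\tau y_*/2$ has probability at most $\tau^{-2}N^{-\varepsilon+o(1)}$. By (A1) and (A2), the second moments of $M_{12}$ and $M_{21}$, restricted to amplitudes at most 1, are at most $C/(N\eta)$. We may thus also discard the event $\max(|M_{12}|,|M_{21}|)>d/2$.

For the remaining bad pairs,
$$m=\max(|H_{12}-M_{12}|,|H_{21}-M_{21}|)\in[\tau y_*/2,d].$$
This event does not depend on $v_1,v_2$. The $2\times2$ block of the enlarged resolvent is the inverse of
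$$\begin{pmatrix}v_1-z-\Sigma_1&H_{12}-M_{12}\\H_{21}-M_{21}&v_2-z-\Sigma_2\end{pmatrix}.$$
Put $r=\max(m,y_*)\le d$. With probability at least $cr^2$, both $v_k$ lie within $r$ of $E+\operatorname{Re}\Sigma_k$. The determinant is then at most $5r^2$ in modulus. Therefore
$$\mathbb E_{v_1,v_2}\big(|G_{12}|^2+|G_{21}|^2\big)\ge c\,m^2/r^2\ge c'\tau^2.$$
On the other hand, exchangeability and (A1) give $\mathbb E|G_{12}|^2\le C/(N\eta)$. So the remaining event has probability at most $C\tau^{-2}N^{-\varepsilon}$. ∎

Let $\Omega$ be the set of $H'$ for which, conditionally on $H'$,

- a row fails to be good with probability at most $\sqrt\lambda+e^{-R_N/20}$;
- a pair is bad with probability at most $\tau$.

By (A3), (A6), Lemma 4 and Markov's inequality, the probability in (C2) is at most $\mathbb P(\Omega)+o(1)$. It remains to show that $\mathbb P(\Omega)\to0$.

### C.3 Dominant chains are few

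Put $\varrho=1+\varepsilon/2$, $n=\lceil2\ln N/\ln\varrho\rceil$ and $x_0=1+\ln(1/d)$. In this appendix $u$ solves (5) with coupling $(1-\varepsilon)\kappa$, and
$$w(e^{-x})=e^{-(1-\alpha)x}u(x-x_0),\qquad x_0<x\le x_0+X_-.$$
Call $\sigma\in\mathbb C$ *admissible* if $|\sigma|\le d$ and $\operatorname{Im}\sigma$ lies in the domain of $w$. Let $\zeta_0$ maximize $w$. Then $i\zeta_0$ is admissible.

Let $\mathcal H$ be the matrix of size $N+n$, and take an ordered tuple $(j_0,\dots,j_n)$ of distinct sites. Subtract $i\zeta_0$ from the diagonal entry at $j_0$. Let $G^{[k]}$ be the resolvent at $z$ of the resulting matrix with $j_k,\dots,j_n$ removed. Call the tuple *dominant* if, for every $1\le k\le n$, the site $j_{k-1}$ is the unique maximizer of
$$j\longmapsto|\mathcal H_{j_kj}\,G^{[k]}_{jj_0}|. \tag{C3}$$

The endpoints $j_0,j_n$ determine $j_{n-1}$, then $j_{n-2}$, and so on. Hence every realization has at most $4N^2$ dominant tuples. There are at least $N^{n+1}$ tuples, so exchangeability gives
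$$\mathbb P(\text{a given tuple is dominant})\le4N^{1-n}. \tag{C4}$$

### C.4 Planting a chain

Build $\mathcal H$ by adding sites $0,\dots,n$ to a fixed $H'\in\Omega$. Let $a_k$ be their rows into $H'$, and let $h_k=|\mathcal H_{k,k-1}|$. Define
$$\sigma_0=i\zeta_0,\qquad g_k=\frac1{v_k-z-\Sigma_k-\sigma_k},\qquad\sigma_{k+1}=h_{k+1}^2g_k.$$
Write $\zeta_k=\operatorname{Im}\sigma_k$ and $y_k=\zeta_k+\eta+\operatorname{Im}\Sigma_k$. If $\sigma_k$ is admissible and $a_k$ is good, then $\zeta_k\ge y_*e^{R_N/3-x_0}$. So
$$y_*\le\zeta_k\le y_k\le(1+o(1))\zeta_k. \tag{C5}$$

**Lemma 5.** *If $\sigma_k$ is admissible and $a_k$ is good, then*
$$N\,\mathbb E_{v_k,h_{k+1}}\big[w(\zeta_{k+1});\ \sigma_{k+1}\text{ admissible}\big]\ge\varrho\,w(\zeta_k).$$

*Proof.* Write $\zeta_k=e^{-x}$, $\zeta_{k+1}=e^{-x'}$ and $t=1/|g_k|$. On $[y_k,d]$ the density of $t$ is at least $2(1-\varepsilon/4)p(E)$.

For $\zeta_{k+1}$ in the domain of $w$, we have $h_{k+1}^2=\zeta_{k+1}t^2/y_k\ge y_*^2\gg b^2$. So, given $t$, the density of $x'$ is
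$$(1+o(1))\frac\lambda{2N}y_k^\alpha t^{-\mu}e^{\alpha x'}.$$
The condition $|\sigma_{k+1}|\le d$ reads $t\le d\,y_ke^{x'}$. By (C5),
$$\int_{y_k}^{d\min(1,y_ke^{x'})}t^{-\mu}dt\ge y_k^{-\nu}s\big((x\wedge x')-x_0\big).$$
The left side in the lemma is therefore at least
$$(1-o(1))(1-\tfrac\varepsilon4)\,\kappa\,\zeta_k^{1-\alpha}\int_{x_0}^{x_0+X_-}s\big((x\wedge x')-x_0\big)e^{\nu x'}u(x'-x_0)\,dx'.$$
By (9) and $u'(X_-)=0$, this equals
$$(1-o(1))\,\frac{1-\varepsilon/4}{1-\varepsilon}\,e^{\nu x_0}w(\zeta_k).$$
Since $\nu\ge-o(1)$, the lemma follows. ∎

Define a probability measure $\mathbb Q$ by the following steps, for $k=0,\dots,n$.

1. Draw $a_k$, the entries $\mathcal H_{kl}$ with $0\le l\le k-2$, and (if $k\ge1$) the phase of $\mathcal H_{k,k-1}$ from their original laws.
2. If $k<n$ and $a_0,\dots,a_k$ are good, draw $(v_k,h_{k+1})$ from their original law reweighted by $w(\zeta_{k+1})\mathbf 1\{\sigma_{k+1}\text{ admissible}\}$. Otherwise use the original law.

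Under $\mathbb Q$, the variables drawn in step 1 keep their original joint law.

Let $\mathcal A$ be the event on which all of the following hold:

- all rows are good and all $\sigma_k$ are admissible;
- $|M_{kl}|\le\tau y_*$ for $k\ne l$, and $|\mathcal H_{kl}|\le\tau y_*$ for $|k-l|\ge2$;
- for every $k\ge1$, with $j$ running over the sites of $H'$,
$$\max_j|\mathcal H_{kj}G^{[k]}_{j0}|\le\tau^{-1/2}\Big|\sum_j\mathcal H_{kj}G^{[k]}_{j0}\Big|. \tag{C6}$$

The matrix $G^{[k]}$ is determined before $a_k$ is drawn. By (A8), each condition (C6) fails with $\mathbb Q$-probability at most $C\tau^{1/2}$. Since $H'\in\Omega$ and $n=O(\ln N)$,
$$\mathbb Q(\mathcal A)\ge(1-o(1))^{n+1}-Cn^2\tau^{1/2}=N^{-o(1)}.$$
By Lemma 5, the density of $\mathbb Q$ with respect to $\mathbb P(\cdot\mid H')$ is bounded on $\mathcal A$ by
$$\prod_{k<n}\frac{Nw(\zeta_{k+1})}{\varrho\,w(\zeta_k)}=N^n\varrho^{-n}\,\frac{w(\zeta_n)}{w(\zeta_0)}\le N^{n-2}.$$
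Consequently, uniformly in $H'\in\Omega$,
$$\mathbb P(\mathcal A\mid H')\ge N^{2-n-o(1)}. \tag{C7}$$

### C.5 The planted chain is dominant

Work on $\mathcal A$, fix $1\le k\le n$, and write $G=G^{[k]}$. By the Schur formula, the block of $G$ on $\{0,\dots,k-1\}$ is $(B+\mathcal E)^{-1}$. Here $B$ is tridiagonal, with diagonal entries $v_l-z-\Sigma_l-i\zeta_0\mathbf 1_{l=0}$ and off-diagonal entries $\mathcal H_{l,l\pm1}$. The remainder satisfies
$$|\mathcal E_{lm}|\le2\tau y_*\le2\tau\sqrt{y_ly_m}.$$

For $m\le l$ put $\Pi_{ml}=\prod_{r=m+1}^lh_r|g_{r-1}|$. Since $h_r^2|g_{r-1}|^2=\zeta_r/y_{r-1}$, Eq. (C5) and $n=O(\ln N)$ give
$$N^{-o(1)}\sqrt{y_l/y_m}\le\Pi_{ml}\le\sqrt{y_l/y_m}. \tag{C8}$$
The product formula for tridiagonal matrices gives
$$|(B^{-1})_{lm}|=|(B^{-1})_{ml}|=|(B^{-1})_{ll}|\,\Pi_{ml}.$$
Also $(B^{-1})_{k-1,k-1}=g_{k-1}$. For general $l$ we have $|(B^{-1})_{ll}|\le1/y_l$, because the sites beyond $l$ can only increase the width of $l$. Hence $|(B^{-1})_{lm}|\le(y_ly_m)^{-1/2}$. As $n^2\tau\to0$, the Neumann series gives
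$$|G_{lm}|\le2(y_ly_m)^{-1/2},\qquad 0\le l,m<k. \tag{C9}$$

We now compare the candidates in (C3). For the planted predecessor, the identity $G=B^{-1}-B^{-1}\mathcal EG$ on this block gives
$$h_k|G_{k-1,0}|\ge\Pi_{0k}-\sum_{l,m<k}\Pi_{lk}|\mathcal E_{lm}||G_{m0}|\ge\big(N^{-o(1)}-4n^2\tau\big)\sqrt{y_k/y_0}.$$
For another site $l\le k-2$ of the chain, (C9) gives
$$|\mathcal H_{kl}G_{l0}|\le2\tau\sqrt{y_k/y_0}.$$
For a site $j$ of $H'$, the Schur formula gives $G_{j0}=-\sum_{l<k}(G'a_l)_jG_{l0}$. Therefore
$$\sum_j\mathcal H_{kj}G_{j0}=-\sum_{l<k}M_{kl}G_{l0}.$$
By (C6) and (C9), each such site satisfies $|\mathcal H_{kj}G_{j0}|\le2n\tau^{1/2}\sqrt{y_k/y_0}$.

So $k-1$ is the unique maximizer, and the tuple $(0,\dots,n)$ is dominant on $\mathcal A$. Comparing (C4) with (C7) gives $\mathbb P(\Omega)\le N^{-1+o(1)}$. This proves (C2), and with it Theorem 1(b). ∎

## Appendix D. Proof of Theorem 2

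### D.1 The self-energy on the real axis

By Wegner's bound, all $e_k$ in (2) lie at distance at least $\delta/N$ from $E$ with probability at least $1-C\delta$. On this event, (2) gives
$$\Sigma'(E)\le(1+\delta^{-2})N\operatorname{Im}\Sigma(E+i/N).$$
Apply Theorem 1(a) with $\eta=1/N$, $R_N=\min(X_+,\ln N)^{1/2}$ and $\eta_1=\max(1/N,e^{-X_++R_N})$. Since $\delta$ is arbitrary,
$$\Sigma'(E)/(N\eta_1)\to0\quad\text{in probability}. \tag{D1}$$
We have $|\Sigma(E)-\Sigma(E+i/N)|\le\Sigma'(E)/N$. So (D1) and (A6) show that $\Sigma(E)\to0$ in probability.

Conversely, (2) gives $\Sigma'(E)\ge\operatorname{Im}\Sigma(E+i\eta)/\eta$. Theorem 1(b) with $\eta=N^{-1+\varepsilon}$ then yields, with probability tending to one,
$$1+\Sigma'(E)\ge\max\big(1,N^{1-\varepsilon}e^{-X_--R_N}\big). \tag{D2}$$
Use (H3) and let $\varepsilon\to0$. Equations (D1) and (D2) give, in probability,
$$\frac{\ln(1+\Sigma'(E))}{\ln N}\to\max(0,1-\vartheta),\qquad\text{and}\qquad \Sigma'(E)\to0\ \text{ if }\vartheta>1. \tag{D3}$$

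These limits hold equally along any sequence $E'=E+o(1)$. Indeed, $J$ may be enlarged slightly, and $p(E')/p(E)\to1$. In particular they are uniform over $E'\in I$.

### D.2 Eigenvectors

We use rank-one spectral averaging [19]. The spectrum is almost surely simple. By (2), an eigenvalue $E'$ with $\psi(1)\ne0$ solves $v_1=E'+\Sigma(E')$, and then $|\psi(1)|^2=1/(1+\Sigma'(E'))$.

Change variables from $v_1$ to $E'$ on each interval between poles. For $F\ge0$ this gives
$$\mathbb E_{v_1}\sum_i|\psi_i(1)|^2F\big(E_i,|\psi_i(1)|^2,v_1\big)=\int p\big(E'+\Sigma(E')\big)\,F\Big(E',\frac1{1+\Sigma'(E')},E'+\Sigma(E')\Big)dE'. \tag{D4}$$

By exchangeability, the denominator of (3) equals
$$N\int_I\mathbb E\,p\big(E'+\Sigma(E')\big)\,dE'=(1+o(1))Np(E)|I|.$$
Since $p$ is bounded, (D4) also gives, for every Borel set $S$,
$$\mathbb P(W_I\in S)\le C\sup_{E'\in I}\mathbb P\Big(\frac1{1+\Sigma'(E')}\in S\Big).$$
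Now (D3) proves part (a) and the first statement of part (b).

### D.3 Poisson statistics

Let $\vartheta>1$ and $\Delta=1/(Np(E))$. We verify an asymptotic form of Mecke's identity [20]. Put $\Xi(f)=\sum_if((E_i-E)/\Delta)$, and let $\Xi^{(1)}(f)$ be the same sum for the minor. First take a finite sum
$$f(t)=\sum_lr_l\operatorname{Im}\frac1{t-\zeta_l},\qquad r_l\ge0,\quad\operatorname{Im}\zeta_l>0,$$
and put $z_l=E+\Delta\zeta_l$. Differentiating the logarithm of the Schur determinant formula gives
$$\Xi(f)-\Xi^{(1)}(f)=\sum_lr_l\operatorname{Im}\frac{\Delta\,(1+\Sigma'(z_l))}{v_1-z_l-\Sigma(z_l)}. \tag{D5}$$

Fix $t$ and put $E'=E+\Delta t$. For all real $e$ we have $|e-E'|\le C|e-z_l|$. By (2) and (D3), in probability,
$$|\Sigma'(z_l)|+\Big|\frac{\Sigma(z_l)-\Sigma(E')}{z_l-E'}\Big|\le C\Sigma'(E')\to0.$$
This has two consequences.

- If $v_1=E'+\Sigma(E')$, the right side of (D5) tends to $f(t)$ in probability.
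- If $v_1$ has its original law, the right side tends to zero in probability, because each denominator exceeds $N^{-1/2}$ in modulus with probability $1-o(1)$.

Let $\Lambda_N(q)=\mathbb Ee^{-q\Xi(f)}$ for $0\le q\le1$. Exchangeability, (D4) and dominated convergence give
$$-\Lambda_N'(q)=\int f(t)\,\mathbb E\Big[\frac{p(E'+\Sigma(E'))}{p(E)}\,e^{-q\Xi(f)}\Big|_{v_1=E'+\Sigma(E')}\Big]dt=\Lambda_N(q)\int fe^{-qf}dt+o(1).$$
The error is bounded uniformly in $q$ and $N$. Integrating in $q$, with $\Lambda_N(0)=1$, yields
$$\mathbb Ee^{-\Xi(f)}\to\exp\Big(-\int(1-e^{-f})\,dt\Big).$$

Every nonnegative continuous $f$ of compact support is an $L^1$ limit of functions of the above form. By Wegner's bound, both sides are Lipschitz in $L^1$ on nonnegative $f$, uniformly in $N$. The Laplace functionals therefore converge to that of the Poisson process of intensity one. ∎
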